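# Excitatory Spiking Networks with a Prescribed Macroscopic Phase-Resetting Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase-resetting curve (PRC) of a network rhythm can be computed from the neurons' escape rate with the adjoint of the refractory density equation. We ask which curves this computation can return. We allow a single excitatory population of spike response neurons whose escape rate increases with input and with age, so that excitation never delays a spike of an isolated cell. We prove that every smooth function ζ of least period T, except possibly those with ζ(t+T/2) ≡ −ζ(t), is exactly the infinitesimal PRC of a linearly stable mean-field rhythm of some such network. In particular, excitation can delay a purely excitatory rhythm at every phase. The networks are finely tuned and their rhythms have small amplitude. We also show that the density component of the adjoint solution drifts by an explicit constant in each cycle, so that it cannot be periodic when the PRC has one sign.

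---

Since the work of Hansel, Mato and Meunier [1] and of Ermentrout [2], the shape of a phase-resetting curve has been read as a signature of the mechanism behind an oscillation. A weakly perturbed oscillator obeys

$$\frac{d\theta}{dt}=\omega+Z(\theta)\,p(t),$$

and its infinitesimal PRC (iPRC) $Z$ is called type I if it is nonnegative and type II if it changes sign. For ordinary differential equations, $Z$ is obtained from an adjoint equation [3].

The same description applies to collective rhythms [4, 5, 6]. Dumont, Pérez-Cervera and Gutkin [7] extended it to networks of renewal neurons by deriving the adjoint of the refractory density equation. They observed that the macroscopic iPRC changes shape with the escape rate of the cells. This raises a question about the range of their method. If all synapses are excitatory, and excitation can only advance each cell, which curves are possible?

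Collective and individual responses are known to differ [4, 5]. In simulations by Xu and Riecke [8], type I cells produce a type II rhythm through heterogeneity and recurrent inhibition. Namura, Ishii and Nakao [9] fit planar vector fields numerically to a prescribed orbit and iPRC, without any network or sign constraint. Our question is also related to Smale's embedding of arbitrary dynamics in competitive systems [10], and to the realization of vector fields by delay equations [11]. Those results prescribe a flow on an invariant manifold. An iPRC depends also on how the stimulus displaces the state off that manifold. We know of no earlier theorem that realizes a prescribed iPRC in a spiking network.

In this letter we prove such a theorem, with equality at every phase. The proofs are in the supplementary information (SI).

We use the model of [7]. The probability density $q(t,r)$ of the time $r$ since the last spike satisfies

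$$\partial_tq+\partial_rq=-S(h(t),r)\,q,\qquad q(t,0)=A(t)=\int_0^\infty S(h(t),r)\,q(t,r)\,dr, \tag{1}$$

where $S$ is the escape rate. The input is

$$h=I_{ext}+I_s,\qquad \tau_sI_s'=-I_s+J_sA. \tag{2}$$

We assume that $S\ge0$ and that $h\mapsto S(h,\cdot)\in L^\infty$ is continuously differentiable.

A *rhythm* is a nonconstant $T$-periodic solution $(q_o,I_o)$ that is continuously differentiable in time with values in $L^1\times\mathbb R$. We write $A_o$ and $S_o$ for its activity and escape rate. Stability is always meant in the Floquet sense. The rhythm is *stable* if the spectrum of the linearized period map, on perturbations of zero total mass, consists of the algebraically simple eigenvalue 1 and a compact subset of the open unit disc.

The adjoint system of [7] is

$$\partial_tZ_q+\partial_rZ_q=S_o\Big[Z_q-Z_q(t,0)-\frac{J_s}{\tau_s}Z_{I_s}\Big], \tag{3}$$

$$Z_{I_s}'=\frac{Z_{I_s}}{\tau_s}+\int_0^\infty\Big[Z_q-Z_q(t,0)-\frac{J_s}{\tau_s}Z_{I_s}\Big]\partial_hS_o\,q_o\,dr, \tag{4}$$

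with the normalization

$$\int_0^\infty Z_q\,\partial_tq_o\,dr+Z_{I_s}I_o'=\frac{2\pi}{T}. \tag{5}$$

The macroscopic iPRC is $Z_{I_s}$, the asymptotic phase advance per unit kick to the synaptic current. The preprint [7] characterizes it through the unique periodic solution of (3)–(5). Conservation of the number of neurons requires a correction to that description.

**Proposition.** *For a stable rhythm, (3)–(5) has a weak solution in which $Z_{I_s}$ is periodic and $Z_q$ is periodic modulo functions independent of $r$. This solution is unique up to adding a constant to $Z_q$, and it satisfies*

$$Z_q(t+T,r)-Z_q(t,r)=-\frac{J_s}{\tau_s}\int_0^TZ_{I_s}A_o\,dt. \tag{6}$$

*A fully periodic solution of (3)–(5) exists if and only if this integral vanishes.*

The drift does not affect $Z_{I_s}$, because (3)–(4) are unchanged when a constant is added to $Z_q$.

We now restrict the cells to spike response neurons with escape noise [12],

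$$S(h,r)=f\big(h-\Theta(r)\big),\qquad f>0,\quad f'>0,\quad \Theta\text{ nonincreasing}. \tag{7}$$

Such a cell is of type I in a strong sense. Its spike times can be generated by $\int_{t_n}^{t_{n+1}}S(h(t),t-t_n)\,dt=E_n$, with independent unit exponential variables $E_n$. Raising $h$ or lowering $t_n$ increases the integral. By induction, additional input delays none of the spikes. Our main result shows that almost nothing of this property passes to the network.

**Theorem.** *Let $T,\tau_s>0$ and $I_{ext}\in\mathbb R$. Let $\zeta$ be a real $C^\infty$ function of least period $T$ such that $\zeta(t+T/2)\not\equiv-\zeta(t)$. Then there are $J_s>0$ and an escape rate (7), with $f$ smooth and bounded and $\Theta$ a finite step function, for which (1)–(2) has a stable rhythm of least period $T$ with*

$$Z_{I_s}(t)=\zeta(t)\quad\text{for all }t.$$

*The current can be taken of the form $I_o=\mathrm{const}+\varepsilon v$, with $\varepsilon>0$ and $v$ arbitrarily $C^2$-close to $\cos(2\pi t/T)$. If $J_s>0$ is prescribed as well, the same conclusions hold with $Z_{I_s}$ a positive multiple of $\zeta$.*

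The hypothesis covers every nonconstant smooth periodic curve with nonzero mean. The choice $\zeta=-2+\cos(2\pi t/T)$ gives an excitatory rhythm that excitation delays at every phase. A bump function gives an iPRC that vanishes identically outside an arbitrarily short window, although $\partial_hS>0$ for every cell at every moment. The statement about $v$ means that the position of the curve relative to the peak of the current is free too.

The proof has three parts. First, we tune the sensitivity of the age classes so that recurrent excitation almost cancels the restoring terms of the linearized network. Small changes in sensitivity, which leave it positive, are then amplified into nearly arbitrary linear filters of either sign. Hiding arbitrary terms under a dominant monotone one goes back to Smale [10].

Second, we use narrow-band filters to build an ideal oscillator with the desired response. The difficulty is that $h$ takes each intermediate value twice per cycle, and a cell has the same sensitivity on both occasions. We get around this by routing perturbations through auxiliary high harmonics. We obtain stability with delayed terms that vanish on periodic signals, in the spirit of Pyragas control [13].

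Third, a fixed-point argument removes all approximation errors from the iPRC.

In summary, excitatory coupling and monotone cells restrict neither the sign of the macroscopic iPRC nor its number of sign changes. Any such restriction must come from further assumptions on the escape rate. Our rhythms are small and weakly attracting, and we make no claim for a fixed nonlinearity such as $f=\exp$. We have not decided whether constant curves, or those with $\zeta(t+T/2)\equiv-\zeta(t)$, occur exactly. By the theorem they are limits of curves that do.

# Supplementary Information

We write $\tau=\tau_s$ and $J=J_s$. From Section B on, time is scaled so that $T=2\pi$, and $\tau,J>0$ are arbitrary and fixed.

The spaces $C^n$ consist of functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\langle u\rangle$ for the mean and $\langle u,w\rangle=\langle uw\rangle$. Transposes and orthogonal complements refer to this pairing.

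Let $\mathcal M$ be the convolution algebra of measures on $[0,\infty)$ with norm $\int e^{x/4\tau}|\mu|(dx)$. A hat denotes the Laplace transform. For $\operatorname{Re}\lambda\ge-1/(4\tau)$, the operator $\mu^\lambda$ is convolution of periodic functions with $e^{-\lambda x}\mu$. We write $\mu^\top$ for the transpose of $\mu^0$.

## A. The Adjoint Equation

A perturbation $x=(q_p,I_p)\in L^1\times\mathbb R$ of a rhythm $x_o=(q_o,I_o)$, under a forcing $p(t)$, obeys

$$\partial_tq_p+\partial_rq_p=-S_oq_p-\mathsf n,\qquad q_p(t,0)=A_p=\int_0^\infty(S_oq_p+\mathsf n)\,dr, \tag{8}$$

$$\mathsf n=\partial_hS_o\,q_o\,I_p,\qquad \tau I_p'=-I_p+JA_p+\tau p. \tag{9}$$

Solutions are understood along characteristics. They conserve the mass $\mathsf m(x)=\int q_p\,dr$. Let $U(t,t_0)$ be the propagator for $p=0$.

The weak form of (3)–(4), from which [7] derives these equations, says that $Z(t)=(Z_q,Z_{I_s})\in L^\infty\times\mathbb R$ satisfies $Z(t)U(t,t_0)=Z(t_0)$ for $t\ge t_0$. Duhamel's formula then gives

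$$\frac d{dt}\,Z\cdot x=Z_{I_s}\,p. \tag{10}$$

*Proof of the Proposition.* The periodicity requirement says that the restriction of $Z(t)$ to $\ker\mathsf m$ is periodic. By stability, this restriction must be the left eigenvector of $U(t+T,t)$ for the eigenvalue 1, normalized by (5). Two solutions therefore differ by a multiple of $\mathsf m$, and conservation of mass makes the multiple constant in time.

For existence, extend the eigenvector at $t=0$ to a bounded functional $Z^0$ on $L^1\times\mathbb R$. Then $Z^0U(T,0)=Z^0+d\,\mathsf m$ for some number $d$. The formula

$$Z(t)=(Z^0-nd\,\mathsf m)\,U(nT,t),\qquad nT\ge t,$$

does not depend on $n$. It defines a solution with $Z(t+T)=Z(t)-d\,\mathsf m$.

To find $d$, observe that $x=(q_o,0)$ solves (8)–(9) with $p=-JA_o/\tau$. This solution is periodic and has mass 1. Integrating (10) over a period gives (6). ∎

By stability, the unforced solution that starts from $(0,1)$ at time $t$ approaches a multiple of $x_o'$. By (5) and (10), that multiple is $TZ_{I_s}(t)/2\pi$. Thus $Z_{I_s}$ is indeed the asymptotic phase advance.

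## B. Steady State and Response to Periodic Rates

Divide the ages into classes by $0=r_0<r_1<\dots<r_m=\infty$. A step function $s$ takes a constant value $s_i$ on the $i$-th class $[r_{i-1},r_i)$. For a step rate $s\ge1/(2\tau)$, the steady state is

$$q_\infty=A_\infty P,\qquad P(r)=e^{-\int_0^rs},\qquad A_\infty^{-1}=\int_0^\infty P .$$

We write $P'=-sP$ and assume

$$\|P+\tau P'\|_{L^1}\le 2\tau/3. \tag{11}$$

We have $(1+\tau\partial_t)(P*u)=\tau u+(P+\tau P')*u$. So convolution with $P$ and its transpose are isomorphisms $C^0\to C^1$, and $|(1+ik\tau)\hat P(ik)|\ge\tau/3$.

If the rate is perturbed by $\sigma(r)u(t)$, the first-order change of the density is

$$q_p(t,r)=P(r)\Big[A_p(t-r)-A_\infty\int_0^r\sigma(r')\,u(t-r+r')\,dr'\Big].$$

Its mass is zero, which gives

$$J\,P*A_p=(\mathcal H\sigma)*u,\qquad(\mathcal H\sigma)(x)=JA_\infty\int_0^\infty P(x+r)\sigma(r)\,dr. \tag{12}$$

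Now impose a periodic rate $\mathsf S(t,r)$, equal to $\mathsf S_i(t)$ on the $i$-th class.

**Lemma 1.** *For $\mathsf S$ in a $C^0$-neighborhood of $s$, equation (1) with rate $\mathsf S$ has a periodic probability solution, with activity $\mathcal A[\mathsf S]$. There are functions $\Omega_i[\mathsf S]$ such that*

$$\langle\zeta,D\mathcal A[\mathsf S]\,\delta\mathsf S\rangle=\sum_i\langle\Omega_i[\mathsf S],\delta\mathsf S_i\rangle .$$

*On this neighborhood, for every $n\ge0$, the map $\mathcal A$ is smooth from $C^n$ to $C^n$, and $\Omega$ is smooth from $C^n$ to $C^{n+1}$.*

*Proof.* Let $\Pi(t,t_0)=\exp\big(-\int_{t_0}^t\mathsf S(t',t'-t_0)\,dt'\big)$. Near $s$ it is at most $e^{-(t-t_0)/3\tau}$. Its logarithm is linear in $\mathsf S\in C^0$, with norm at most $t-t_0$. The derivatives

$$\partial_t\log\Pi=-\mathsf S(t,t-t_0),\qquad \partial_{t_0}\log\Pi=\mathsf S_1(t_0)+\sum_{0<r_i<t-t_0}(\mathsf S_{i+1}-\mathsf S_i)(t_0+r_i)$$

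are linear in $\mathsf S$ with uniformly bounded norms. Hence the operator $(\mathcal Pu)(t)=\int_{-\infty}^t\Pi(t,t_0)u(t_0)\,dt_0$ and its transpose depend smoothly on $\mathsf S$ as operators $C^0\to C^1$. They are invertible at $s$, and so also nearby.

Put $A=\mathcal P^{-1}1$, which is positive near $s$. Then $q(t,r)=A(t-r)\Pi(t,t-r)$ has mass 1, and differentiating $\mathcal PA=1$ gives $A=\int\mathsf Sq\,dr$.

Put $y=(\mathcal P^\top)^{-1}\zeta$. From $\mathcal P\,\delta A=-\delta\mathcal P\,A$ and Fubini's theorem we obtain

$$\Omega_i(t)=\int_{t-r_i}^{t-r_{i-1}}\int_t^\infty A(t_0)\,\Pi(t',t_0)\,y(t')\,dt'\,dt_0 .$$

The variable $t$ occurs only in the limits of integration. So $(\mathsf S,\zeta)\mapsto\Omega$ is smooth from $C^0\times C^1$ to $C^1$.

Both maps commute with time translations. Differentiating this identity $n$ times with respect to the translation gives the assertions for general $n$. ∎

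## C. Filters from Monotone Neurons

**Lemma 2.** *Let finitely many $k_\alpha\in C_c^\infty(0,\infty)$ and a constant $C_0>0$ be given. There is a sequence of choices of age classes, step functions $s,\sigma,\sigma_\alpha$ and numbers $c>0$ with*

$$\frac1{2\tau}\le s_1<\dots<s_m,\qquad\sigma>C_0\sum_\alpha|\sigma_\alpha|, \tag{13}$$

*such that $g=\mathcal H\sigma$, $g_\alpha=\mathcal H\sigma_\alpha$ and $\chi=\tau\delta_0+P+\tau P'-g$ have the following properties along the sequence.*

1. *$P+\tau P'\to\frac12e^{-x/\tau}$ in $\mathcal M$. In particular, (11) eventually holds.*
2. *$\chi$ is invertible in $\mathcal M$, and $G_\alpha=\chi^{-1}*g_\alpha\to k_\alpha$ in $\mathcal M$. The distributional derivatives on $\mathbb R$ converge in $\mathcal M$ as well.*
3. *$\hat\chi(i\xi)/c\to1$ for each real $\xi$, and $|\hat\chi(i\xi)|/c\le C(1+|\xi|)$ uniformly.*

*Proof.* In this proof we take $\tau=1$ by a change of time unit. We work with $\mu=JA_\infty\sigma$ and $\mu_\alpha=JA_\infty\sigma_\alpha$. At first these may be measures, and $s$ need not be a step function.

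*The baseline rate.* Let $a$ be large, $c=a^{-2}$ and $b>1$. Set $s(r)=(1+r)/(2+r)$ for $r<a$, and $s=b$ afterwards. On $[0,a]$ we then have

$$P=(1+x/2)e^{-x},\qquad P+P'=\tfrac12e^{-x}.$$

Beyond $a$ we have $P=\beta e^{-b(x-a)}$ with $\beta=P(a)$. That part of $P+P'$ has norm at most $\beta e^{a/4}=o(c)$. This gives property 1.

*The sensitivities.* For smooth $\varphi$ on $[0,a]$, solve the Volterra equation

$$(2+a)\Phi(x)-\int_x^a\Phi=\varphi(x).$$

Define a measure $\mu_\varphi$ on $[0,a]$ by $\int_{[0,a-x]}e^{-r}\mu_\varphi(dr)=\Phi(x)$. Writing $2+x+r=(2+a)-(a-x-r)$ gives

$$\int_{[0,a-x]}P(x+r)\,\mu_\varphi(dr)=\tfrac12e^{-x}\varphi(x).$$

On $[0,a]$ let $\mu=\mu_\varphi$ with $\varphi=1$. Here $\Phi=e^{(a-x)/(2+a)}/(2+a)$. Thus $\mu$ has a positive atom at 0 and a density at least $e^r(2+a)^{-2}$.

Let $\mu_\alpha=\mu_\varphi$ with $\varphi=2ce^xk_\alpha$. Now $\Phi(a)=0$, and Gronwall's inequality gives $\Phi=O(c/a)$. Hence $\Phi'=(\varphi'-\Phi)/(2+a)=O(a^{-3})$. So $\mu_\alpha$ has no atom and has a smooth density of size $O(e^ra^{-3})$.

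On $(a,\infty)$, give $\mu$ the constant density $(1-c)b^2/\beta$ and put $\mu_\alpha=0$. The second inequality of (13) holds for large $a$.

*The filters.* The pairs $(x,r)$ with $r\le a<x+r$ contribute to $g$ and $g_\alpha$ the convolution of $\beta e^{-bx}$ with a measure that does not depend on $b$. For fixed $a$ we therefore have, in $\mathcal M$,

$$g=\tfrac12e^{-x}1_{[0,a]}+(1-c)be^{-bx}+O(1/b),\qquad g_\alpha=ck_\alpha+O(1/b).$$

The second estimate also holds after differentiation, since the density of $\mu_\alpha$ has bounded variation.

Choose $b=b(a)$ so large that these errors are $o(c)$ and $cb\to\infty$. Then $\chi=\chi_0+o(c)$, where

$$\hat\chi_0(\lambda)=\frac{\lambda+cb}{\lambda+b},\qquad c\chi_0^{-1}=c\,\delta_0+(1-c)\,cb\,e^{-cbx}.$$

The measures $c\chi_0^{-1}$ form a bounded approximate identity. A Neumann series gives $c\chi^{-1}=c\chi_0^{-1}+o(1)$, and property 2 follows. Property 3 follows from

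$$\frac{\hat\chi_0(\lambda)}c=1+\frac{(1-c)\lambda}{c(\lambda+b)}.$$

*Passing to step functions.* Fix $a$ and $b$, and divide $[0,a)$ into short intervals. On each, replace $s$ by its left value, and replace $\mu,\mu_\alpha$ by their averages. Then (13) holds.

As the mesh tends to zero, $P$ and $P'$ converge in $\mathcal M$. The averaged measures converge weakly on $[0,a]$ with bounded total variation. Translation is continuous in weighted $L^1$, so $g$ and $g_\alpha$ converge in $\mathcal M$. So does the derivative $g_\alpha(0)\delta_0+\int P'(\cdot+r)\mu_\alpha(dr)$ of $g_\alpha$. A sufficiently fine mesh for each $a$ preserves properties 1–3. ∎

Along this sequence, $\hat P(\lambda)$ tends to

$$\hat P_0(\lambda)=\frac\tau{1+\tau\lambda}\Big(1+\frac1{2(1+\tau\lambda)}\Big).$$

Define a smooth real function $Y$ by its Fourier coefficients $Y_k=\zeta_k/\hat P_0(-ik)$. Property 3, the lower bound on $\hat P$ and dominated convergence give

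$$c^{-1}\chi^\top(P^\top)^{-1}\zeta\to Y\quad\text{in }C^2. \tag{14}$$

## D. An Ideal Oscillator

The functions $Y$ and $\zeta$ have the same Fourier support. By the hypotheses on $\zeta$, this support has greatest common divisor 1 and contains an even integer, possibly 0.

Let $V$ be the space of real trigonometric polynomials of degree at most $N$. Take $N$ so large that the projection $Y_V$ of $Y$ has these two properties too. They persist for the projection $Y_E$ on any finite-dimensional translation-invariant space $E\supseteq V$.

Write $\mathsf T_\theta u=u(\cdot-\theta)$. We use three consequences.

- The functions $\mathsf T_\theta Y_E$ and $Y_E$ are independent unless $\theta=0$ in $\mathbb T$. Indeed, dependence forces $e^{ik\theta}$ to be identically $1$, or identically $-1$, on the support.
- The functions $Y_E$ and $Y_E'$ are independent.
- The support contains at least two values of $|k|$, so the translates of $Y_E$ span at least three dimensions.

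The next lemma deals with the two visits of the input to each value.

**Lemma 3.** *Let $w^0:\mathbb T\to\mathbb R^d$ be smooth. Suppose that $w^0(t)$ is independent of $(w^0)'(t)$, and of $w^0(t')$ whenever $t'\ne t$. For $(v,w)$ in a $C^2$-neighborhood of $(\cos,w^0)$ and $y\in C^2$, there is a continuous function $\mathcal Dy:v(\mathbb T)\to\mathbb R^d$, linear in $y$, with*

$$w(t)\cdot(\mathcal Dy)(v(t))=y(t).$$

*The composition $(\mathcal Dy)\circ v$ has $C^1$ norm at most $C\|y\|_{C^2}$, and it depends continuously in $C^0$ on $(v,w,y)\in C^2$. It is $C^n$ if $v,w,y\in C^{n+1}$. If $v,w,y$ are smooth, then $\mathcal Dy$ is smooth on the closed interval $v(\mathbb T)$.*

*Proof.* The function $v$ has two critical points, both nondegenerate. Let $t\mapsto t^*$ be the involution that exchanges the points of each level set. It depends continuously on $v$, and its derivative $v'(t)/v'(t^*)$ is uniformly bounded.

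The involution is $C^n$ when $v\in C^{n+1}$. To check this at a critical point, placed at 0, write $v(t)-v(0)=\pm t^2a(t)$ with $a>0$. Then $a\in C^{n-1}$ and $ta\in C^n$, so $ta^{(n)}=(ta)^{(n)}-na^{(n-1)}$ extends continuously to 0. It follows that $t\sqrt a$ is a $C^n$ coordinate. In this coordinate the involution is a change of sign.

Define $(\mathcal Dy)(v(t))$ as the vector $x$ of least norm satisfying

$$x\cdot w(t)=y(t),\qquad x\cdot w(t^*)=y(t^*).$$

Near a critical point, replace the second equation by the divided difference of the two. Its coefficients are the mean values of $w'$ and $y'$ between $t$ and $t^*$. The resulting system has rank two uniformly, so its least-norm solution is a smooth function of its coefficients. This proves all the assertions except smoothness at the endpoints. That follows from Whitney's theorem [14] that a smooth even function of a real variable is a smooth function of its square. ∎

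A *kernel* is a smooth even map $\theta\mapsto K(\theta)$ from $\mathbb T$ into a finite-dimensional space of real trigonometric polynomials. It defines an operator

$$L_Ku=\frac1{2\pi}\int_{\mathbb T}u(\theta)\,\mathsf T_\theta K(\theta)\,d\theta,\qquad(L_K^\top Y)(\theta)=\langle\mathsf T_{-\theta}Y,K(\theta)\rangle .$$

Call $K$ *silent* if $L_K^\top Y=0$. Put $u_0=-\sin$, and let $E_0$ be the zero-mean subspace of $E$. Since $K$ is even, $L_Ku_0$ has zero mean.

Let $Q(\theta)$ be the orthogonal projection of $E$ onto $\{\mathsf T_\theta Y_E,\mathsf T_{-\theta}Y_E\}^\perp$, multiplied by the Gram determinant of these two vectors. It is an even trigonometric polynomial in $\theta$. For $x\in E$ and even $\varphi$, the kernel $\varphi(\theta)Q(\theta)x$ is silent.

**Lemma 4.**

*(a) The vectors $L_Ku_0$, for silent $E$-valued kernels $K$, fill $E_0\cap Y^\perp$.*

*(b) The vectors $\frac1{2\pi}\int\varphi(\theta)\mathsf T_\theta Q(\theta)x\,d\theta$, for $x\in E$ and arbitrary trigonometric polynomials $\varphi$, span $E\cap Y^\perp$.*

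*If silence is dropped and $Q$ is replaced by the identity, the corresponding spaces are $E_0$ and $E$.*

*Proof.* (a) Let $\ell\in E$ be orthogonal to all these vectors. Testing with $K=\varphi Qx$ shows that, for $\theta\ne0,\pi$,

$$(\mathsf T_{-\theta}-\mathsf T_\theta)\ell\in\operatorname{span}(\mathsf T_\theta Y_E,\mathsf T_{-\theta}Y_E).$$

So there are real numbers $\beta_1(\theta),\beta_2(\theta)$ such that, for every frequency $k$ of $E$,

$$\ell_k\sin k\theta=Y_k\,(\beta_1\sin k\theta+i\beta_2\cos k\theta).$$

Take $\theta/\pi$ irrational. If $Y_0\ne0$, the case $k=0$ gives $\beta_2=0$. Otherwise the support contains two positive integers $k\ne l$. Then $\beta_2\cot k\theta$ and $\beta_2\cot l\theta$ are both independent of $\theta$, which again forces $\beta_2=0$. Hence $\ell\in\operatorname{span}(1,Y_E)$.

(b) A vector $\ell\in E$ orthogonal to all these vectors lies in $\operatorname{span}(Y_E,\mathsf T_{2\theta}Y_E)$ for every $\theta\neq0,\pi$. The translates of $Y_E$ do not lie in a plane, so $\ell\in\mathbb RY_E$.

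With the identity in place of $Q$, the same tests show that $\ell$ is constant in (a) and zero in (b). ∎

We can now build the linearized ideal oscillator. The variable $z$ will stand for a slow averaging delay, which equals 1 on periodic signals.

**Lemma 5.** *There are a space $E$ as above and finitely many $E$-valued kernels $K^{(n)}$ such that $\mathcal L_0(z)=\sum_{n\ge1}z^nL_{K^{(n)}}$ satisfies*

$$\mathcal L_0(1)u_0=u_0,\qquad\mathcal L_0(1)^\top Y=Y,\qquad\langle Y,\mathcal L_0'(1)u_0\rangle>0, \tag{15}$$

$$\det\nolimits_E\big(I-\mathcal L_0(z)\big)=(1-z^2)\Delta(z), \tag{16}$$

*where $\Delta$ is a polynomial with no zero in $|z|\le1$.*

*Proof. Step 1: auxiliary harmonics.* Let $b_1,\dots,b_{2N}$ be the standard basis of $V$ with $\sin t$ omitted. The functionals $\langle\cdot,b_j\rangle$ span those that vanish on $u_0$. For a large integer $\nu>3N$, put

$$\nu_j=(2j-1)\nu,\qquad o_j(t)=\cos\nu_jt+\sin\nu_jt.$$

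Let $V'$ be the span of the sines and cosines of the frequencies $\nu_j$, and let $E=V\oplus V'$. Define the kernel

$$W(\theta)=\sum_{b_j\text{ even}}2b_j(\theta)\cos(\nu_j\theta)\,o_j+\sum_{b_j\text{ odd}}2b_j(\theta)\sin(\nu_j\theta)\,\frac{o_j'}{\nu_j}.$$

Orthogonality of harmonics gives $L_Wu=\sum_j\langle u,b_j\rangle o_j$ for $u\in V$, and $L_W=0$ on $V'$. For a $V$-valued kernel $K$, put

$$[K]=L_K(I+L_W)|_V .$$

We claim that every linear map $M:V\to V$ with $Mu_0\in V_0$ equals some $[K]$, and that $K$ can be taken silent if $M$ has range in $Y^\perp$.

Consider the silent case, and apply Lemma 4 to the space $V$. By part (a), subtracting some $[K]$ reduces us to $Mu_0=0$. Let $y$ be one of the vectors in part (b), and split its weight $\varphi$ into even and odd parts $\varphi_e+\varphi_o$. The kernel

$$K(\theta)=2\big(\varphi_e(\theta)\cos\nu_j\theta+\varphi_o(\theta)\sin\nu_j\theta\big)Q(\theta)x$$

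is even and silent. For large $\nu$, the operator $L_K$ annihilates $V$ and every $o_l$ with $l\ne j$, and it sends $o_j$ to $y$. So $[K]=\langle\cdot,b_j\rangle y$. Finitely many vectors $y$, chosen before $\nu$, suffice to span the required maps. The other case is the same with the identity in place of $Q$.

*Step 2: a stable matrix polynomial.* Let $y^\sharp$ be the positive multiple of $Y_V-\langle Y\rangle$ with the same norm as $u_0$. Then $\langle Y,y^\sharp\rangle>0$. Choose $B\in GL(V)$ with

$$Bu_0=y^\sharp,\qquad B(V\cap u_0^\perp)=V\cap Y^\perp,\qquad\det B>0.$$

Write $B=OB_1$, where $O$ is a rotation that fixes the constants and sends $u_0$ to $y^\sharp$. Then $B_1$ fixes $u_0$ and has positive determinant.

The rotations fixing the constants form a connected group. So do the maps of positive determinant fixing $u_0$. Within its own group, each of $O$ and $B_1$ is therefore a product of factors $I+X_l$ with $\|X_l\|<1$. Replace each factor by $I+zX_l$. This gives a polynomial $B(z)$ that is invertible for $|z|\le1$, with $B(0)=I$, $B(1)=B$, and $B(z)u_0$ of zero mean.

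Let $\pi_0$ be the orthogonal projection on $u_0$, and set

$$M(z)=I-B(z)(I-z\pi_0).$$

Since $M(0)=0$, we can write $M(z)=\sum_na_n(z)M_n$, where $a_1=z$ and $a_n=z^n-z$ for $n\ge2$. Each $M_nu_0$ lies in $V_0$. The map $I-M_1=B(I-\pi_0)$ annihilates $u_0$ and has range in $Y^\perp$.

*Step 3: assembly.* Apply Lemma 3 with $v=\cos$ and $w(\theta)=\mathsf T_{-\theta}Y_V$. It gives a $V$-valued kernel $K_*$ with $L_{K_*}^\top Y=Y-L_W^\top Y$. Since $L_W^2=0$, for $u\in V$ we have

$$\langle Y,[K_*]u\rangle=\langle Y,(I-L_W)(I+L_W)u\rangle=\langle Y,u\rangle .$$

Thus $M_1-[K_*]$ has range in $Y^\perp$, and it sends $u_0$ into $V_0$. By Step 1 we can add a silent kernel to $K_*$ to obtain $K_1$ with $[K_1]=M_1$. For $n\ge2$, choose any $K_n$ with $[K_n]=M_n$.

Split $K_n=K_n^-+K_n^+$, where $K_n^-$ contains the $\theta$-frequencies of size at most $2N$. Then $L_{K_n^-}$ annihilates $V'$ and $L_{K_n^+}$ annihilates $V$. Define

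$$\mathcal L_0(z)=zL_W+\sum_na_n(z^2)\big(L_{K_n^-}+z^{-1}L_{K_n^+}\big).$$

This is a polynomial without constant term. At $z=1$ it equals $L_W+L_{K_1}$, whose transpose fixes $Y$. Taking the Schur complement in $E=V\oplus V'$ gives

$$\det\nolimits_E(I-\mathcal L_0(z))=\det\nolimits_V(I-M(z^2))=(1-z^2)\det B(z^2).$$

Finally, $\mathcal L_0(z)u_0=u_0-(1-z^2)B(z^2)u_0$. Hence $\mathcal L_0(1)u_0=u_0$ and $\mathcal L_0'(1)u_0=2y^\sharp$. ∎

## E. The Periodic Solution

**Nonlinearities.** Choose a basis of $E$ that contains the constant 1. Let $\alpha=(e,n)$ run over the pairs of a basis element $e$ and a power $n$ from Lemma 5, and let $d$ be the number of pairs. By Whitney's theorem there is a smooth $F^0:\mathbb R\to\mathbb R^d$ with

$$K^{(n)}(\theta)=\sum_e(F^0_{e,n})'(\cos\theta)\,e .$$

Let $\mathcal G_\alpha$ be the operator $L_K$ for the constant kernel $K=e$. Put

$$\mathcal G\phi=\sum_\alpha\mathcal G_\alpha\phi_\alpha,\qquad w^0_\alpha=\mathcal G_\alpha^\top Y.$$

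The curve $w^0$ satisfies the hypotheses of Lemma 3. By (15), after adjusting one constant of integration,

$$\mathcal GF^0(\cos)=\cos,\qquad w^0\cdot(F^0)'(\cos)=Y. \tag{17}$$

In the same way, Lemma 4(a) and the constants provide smooth maps $H_l:\mathbb R\to\mathbb R^d$ with $w^0\cdot H_l'(\cos)=0$, such that the functions $\mathcal GH_l(\cos)$ form a basis of the hyperplane $\{u\in E:\langle Y,u'\rangle=0\}$. Put $\psi=-(w^0)'$. Then

$$\langle Y,(\mathcal G\psi)'\rangle=\langle w^0\cdot\psi'\rangle>0, \tag{18}$$

so $\mathcal G\psi$ completes this basis to a basis of $E$.

**Filters.** Fix a probability density $\rho\in C_c^\infty(0,\infty)$. For small $\gamma>0$, put

$$\rho_\gamma(x)=\gamma\rho(\gamma x),\qquad k_\alpha(x)=\rho_\gamma^{*n}(x)\,e(x),\qquad\Sigma_\gamma=\{\operatorname{Re}\lambda\ge-\gamma,\ |\operatorname{Im}\lambda|\le\tfrac12\}.$$

On the $k$-th harmonic, $k_\alpha^\lambda$ is multiplication by

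$$\sum_le_l\,\hat\rho\Big(\frac{\lambda+i(k-l)}\gamma\Big)^n,$$

where the $e_l$ are the Fourier coefficients of $e$. The term $l=k$ is the multiplier of $\hat\rho(\lambda/\gamma)^n\mathcal G_\alpha$. Each other term is $O(\gamma^4|k-l|^{-4})$ on $\Sigma_\gamma$. Together these other terms define an operator $C^0\to C^2$ of norm $O(\gamma^4)$.

Let $C_0=1+\max_\alpha\sup_{[-2,2]}|(F^0_\alpha)'|$. For each $\gamma$, take a network far enough along the sequence of Lemma 2. By that lemma and (14), we can arrange that, as $\gamma\to0$,

$$\sup_{\lambda\in\Sigma_\gamma}\big\|G_\alpha^\lambda-\hat\rho(\lambda/\gamma)^n\mathcal G_\alpha\big\|_{C^0\to C^0}\to0,\qquad\big\|G_\alpha^0-\mathcal G_\alpha\big\|_{C^1\to C^2}\to0, \tag{19}$$

$$Y^\gamma:=c^{-1}\chi^\top(P^\top)^{-1}\zeta\to Y\quad\text{in }C^2. \tag{20}$$

The amplitude $\varepsilon=\varepsilon(\gamma)>0$ is chosen last. The constants in the $O(\varepsilon)$ estimates below may depend on the chosen network. We take $\varepsilon$ so small that all these terms tend to zero with $\gamma$.

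**The two equations to be solved.** Consider the nonempty closed convex set

$$\mathcal C=\big\{(v,\phi)\in C^1\times(C^1)^d:\ \|v-\cos\|_{C^1}\le1,\ \|\phi-F^0(\cos)\|_{C^1}\le1,\ \mathcal G\phi=\cos\big\}.$$

To $(v,\phi)\in\mathcal C$ we associate the rate $\mathsf S=s+\varepsilon\big(\sigma v+\sum_\alpha\sigma_\alpha\phi_\alpha\big)$. The current $JA_\infty+\varepsilon v$ satisfies (2) with activity $\mathcal A[\mathsf S]$ exactly when

$$v+\tau v'=J\big(\mathcal A[\mathsf S]-A_\infty\big)/\varepsilon. \tag{21}$$

By Lemma 1, the right side is its linearization at $s$ plus a remainder $\mathsf r$. This remainder is $O(\varepsilon)$ in $C^1$, uniformly on $\mathcal C$. Convolving with $P$ and using (12) shows that (21) is equivalent to

$$v=\tilde v:=\sum_\alpha G_\alpha*\phi_\alpha+\chi^{-1}*P*\mathsf r .$$

For the adjoint equation, define

$$\tilde Y=\frac1c\Big(\zeta-\tau\zeta'-J\sum_i\sigma_i\Omega_i[\mathsf S]\Big),\qquad\tilde w_\alpha=\frac Jc\sum_i\sigma_{\alpha,i}\Omega_i[\mathsf S].$$

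For all $u\in C^1$ and $\varphi\in(C^0)^d$, Lemma 1 gives

$$\Big\langle\zeta,\ u+\tau u'-J\,D\mathcal A[\mathsf S]\Big(\sigma u+\sum_\alpha\sigma_\alpha\varphi_\alpha\Big)\Big\rangle=c\,\langle\tilde Yu-\tilde w\cdot\varphi\rangle. \tag{22}$$

At $\varepsilon=0$, comparison with (12) yields $\tilde Y=Y^\gamma$ and $\tilde w_\alpha=G_\alpha^\top Y^\gamma$. By Lemma 1, (19) and (20), the triple $(\tilde v,\tilde w,\tilde Y)\in C^2$ depends continuously on $(v,\phi)\in\mathcal C$, and

$$(\tilde v,\tilde w,\tilde Y)\to(\cos,w^0,Y)\quad\text{in }C^2,\text{ uniformly on }\mathcal C. \tag{23}$$

**Lemma 6.** *For small $\gamma$, there are a smooth solution $(v,\phi)\in\mathcal C$ of (21) and a smooth map $F:v(\mathbb T)\to\mathbb R^d$ such that*

$$\phi=F(v),\qquad\tilde w\cdot F'(v)=\tilde Y. \tag{24}$$

*As $\gamma\to0$, we have $v\to\cos$ in $C^2$ and $F'(v)\to(F^0)'(\cos)$ uniformly.*

*Proof.* Given $(v,\phi)\in\mathcal C$ and real parameters $\xi=(\xi_l)$ and $\eta$, put

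$$F^\xi=F^0+\sum_l\xi_lH_l,\qquad y=\tilde Y-\tilde w\cdot(F^\xi)'(\tilde v).$$

By (17) and (23), $\|y\|_{C^2}=o(1)(1+|\xi|)$. Apply Lemma 3 to $(\tilde v,\tilde w)$ and set

$$F(u)=F^\xi(u)+\int_{\tilde v(0)}^u\mathcal Dy,\qquad\tilde\phi=F(\tilde v)+\eta\psi .$$

Then $\tilde w\cdot F'(\tilde v)=\tilde Y$.

The condition $\mathcal G\tilde\phi=\cos$ is a square affine system for $(\xi,\eta)$. It converges, uniformly on $\mathcal C$, to the invertible system

$$\sum_l\xi_l\,\mathcal GH_l(\cos)+\eta\,\mathcal G\psi=0.$$

It therefore has a unique solution, which is $o(1)$ and depends continuously on $(v,\phi)$.

With this choice, $(\tilde v,\tilde\phi)\to(\cos,F^0(\cos))$ in $C^2$, uniformly on $\mathcal C$. So $(v,\phi)\mapsto(\tilde v,\tilde\phi)$ is a continuous map of $\mathcal C$ into itself, with relatively compact image in $C^1$. Schauder's theorem gives a fixed point, and the fixed point solves (21).

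Time-translation invariance now forces $\eta=0$. Differentiate (21), and use (22) with $u=v'$ and $\varphi=\phi'$. This gives

$$0=\langle\tilde Yv'-\tilde w\cdot\phi'\rangle=-\eta\,\langle\tilde w\cdot\psi'\rangle .$$

The last mean is positive by (18) and (23). Hence $\eta=0$, and (24) holds.

For regularity, suppose that $v,\phi\in C^n$ with $n\ge1$. Lemma 1 and (21) give $v,\tilde w,\tilde Y\in C^{n+1}$. Lemma 3 gives $F'(v)\in C^n$, so $\phi'=F'(v)v'\in C^n$. By induction all these functions are smooth. The last assertion of Lemma 3 shows that $F$ is smooth. ∎

**The neuron.** Put $h_\infty=I_{ext}+JA_\infty$, and let $\Theta=m-i$ on the $i$-th age class. For $u\in v(\mathbb T)$ and $1\le i\le m$, define

$$f\big(h_\infty-(m-i)+\varepsilon u\big)=s_i+\varepsilon\Big(\sigma_iu+\sum_\alpha\sigma_{\alpha,i}F_\alpha(u)\Big).$$

For small $\varepsilon$, this prescribes $f$ on $m$ disjoint compact intervals. For small $\gamma$ we have $|F_\alpha'|\le C_0$, so (13) gives $f'>0$ on each interval. The $s_i$ increase strictly, so for small $\varepsilon$ the images of the intervals are disjoint, in increasing order, and above $1/(3\tau)$. Hence $f$ extends to a smooth bounded positive function on $\mathbb R$ with $f'>0$ and bounded derivatives.

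Along the current $I_o=JA_\infty+\varepsilon v$, the rate (7) equals $\mathsf S$. By (21) and Lemma 1 we have constructed a rhythm of (1)–(2). Its least period is $2\pi$, since $v$ is close to $\cos$.

## F. Stability Analysis

Along the rhythm we have

$$S_o=s+O(\varepsilon)\ge\frac1{3\tau},\qquad\partial_hS_o=\sigma+\sum_\alpha\sigma_\alpha F_\alpha'(v),\qquad\|q_o-q_\infty\|_{L^1}=O(\varepsilon).$$

Let $q_p$ be a zero-mass solution of (8), with any source $\mathsf n$. We may subtract $1/(3\tau)$ from $S_o$ in the formula for $A_p$. This gives the usual contraction estimate of Doeblin type (compare [15]):

$$\frac d{dt}\|q_p\|_{L^1}\le-\frac1{3\tau}\|q_p\|_{L^1}+2\|\mathsf n\|_{L^1}. \tag{25}$$

On $\ker\mathsf m$, the period map is thus the sum of an operator of norm at most $e^{-2\pi/3\tau}$ and a bounded linear function of $I_p\in C[0,2\pi]$. The second term is compact, because (9) bounds $I_p$ in $C^1[0,2\pi]$. Outside the disc of radius $e^{-2\pi/3\tau}$, the spectrum therefore consists of isolated eigenvalues of finite multiplicity. It suffices to examine those of modulus at least 1.

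Let $\operatorname{Re}\lambda\ge-1/(4\tau)$, and impose $I_p=e^{\lambda t}u$ with $u\in C^0$. By (25), equation (8) has a unique zero-mass solution for which $e^{-\lambda t}q_p$ is periodic. Write its activity as $e^{\lambda t}R(\lambda)u$. The operators $R(\lambda)$ on $C^0$ are uniformly bounded and holomorphic in $\lambda$. The pair $(q_p,I_p)$ solves (9) with $\tau p=e^{\lambda t}\mathcal E(\lambda)u$, where

$$\mathcal E(\lambda)=1+\tau\lambda+\tau\partial_t-JR(\lambda):\ C^1\to C^0 .$$

An eigenvector with multiplier $e^{2\pi\lambda}$ and $\operatorname{Re}\lambda\ge0$ is therefore determined by an element of $\ker\mathcal E(\lambda)$. We may take $|\operatorname{Im}\lambda|\le\frac12$. The eigenvector $x_o'$ gives $\mathcal E(0)v'=0$.

Define $R_\infty(\lambda)$ in the same way, with $s$ and $q_\infty$ in place of $S_o$ and $q_o$, keeping $\partial_hS_o$. Treating the differences as sources in (25) shows that $R-R_\infty=O(\varepsilon)$, uniformly in $\lambda$. Applying (12) to $R_\infty$ gives

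$$P^\lambda\mathcal E(\lambda)=\chi^\lambda\big(I-\mathcal L(\lambda)\big), \tag{26}$$

where

$$\mathcal L(\lambda)u=\sum_\alpha G_\alpha^\lambda\big(F_\alpha'(v)u\big)+J(\chi^{-1}*P)^\lambda\big(R(\lambda)-R_\infty(\lambda)\big)u .$$

By (19) and Lemma 6,

$$\mathcal L(\lambda)=\mathcal L_0\big(\hat\rho(\lambda/\gamma)\big)+\mathcal K(\lambda),\qquad\sup_{\Sigma_\gamma}\|\mathcal K\|_{C^0\to C^0}\to0. \tag{27}$$

Factor $I-\mathcal L=\big(I-\mathcal L_0(I-\mathcal K)^{-1}\big)(I-\mathcal K)$. Since $\mathcal L_0$ has range in the complexification of $E$, the kernel of $I-\mathcal L$ is isomorphic to the kernel of the first factor on that space. By (16), the determinant of this finite matrix is

$$\big(1-\hat\rho(\Lambda)^2\big)\,\Delta\big(\hat\rho(\Lambda)\big)+o(1),\qquad\Lambda=\lambda/\gamma,$$

uniformly for $\lambda\in\Sigma_\gamma$.

In the half-plane $\operatorname{Re}\Lambda\ge0$, we have $|\hat\rho|<1$ except at 0, and $\hat\rho\to0$ at infinity. Also $\hat\rho(0)=1$ and $\hat\rho'(0)<0$. The leading term thus has a simple zero at 0. It is bounded away from zero on the half-plane outside any disc around 0.

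By Rouché's theorem, for small $\gamma$ the determinant has exactly one zero in a small fixed disc around $\Lambda=0$, and no other zero with $\operatorname{Re}\lambda\ge0$ in $\Sigma_\gamma$. Since $\mathcal E(0)v'=0$, this simple zero is $\lambda=0$. Hence 1 is the only multiplier of modulus at least 1, and $\ker\mathcal E(0)$ is spanned by $v'$.

It remains to exclude a Jordan block. The quantity that does so also fixes the sign of the iPRC.

## G. Normalization Condition

We have $R(0)u=D\mathcal A[\mathsf S](\partial_hS_o\,u)$. Equations (22) and (24) therefore give the exact identity

$$\langle\zeta,\mathcal E(0)u\rangle=0\quad\text{for all }u\in C^1. \tag{28}$$

Apply (26) to $v'$ and differentiate at $\lambda=0$. This gives $P*\mathcal E'(0)v'=-\chi*\mathcal L'(0)v'$. Cauchy's estimate in (27) gives $\gamma\mathcal L'(0)\to\hat\rho'(0)\mathcal L_0'(1)$. Using (20) and (15), we obtain for small $\gamma$

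$$\langle\zeta,\mathcal E'(0)v'\rangle=-c\,\langle Y^\gamma,\mathcal L'(0)v'\rangle=\frac c\gamma\Big(|\hat\rho'(0)|\,\langle Y,\mathcal L_0'(1)u_0\rangle+o(1)\Big)>0. \tag{29}$$

Take the solution of Section F with $u=I_o'$, and differentiate it in $\lambda$ at 0. The result is a zero-mass solution of (8)–(9) of the form

$$x^\flat(t)=t\,x_o'(t)+\text{periodic},\qquad\text{with forcing }\ \tau p=\mathcal E'(0)I_o'. \tag{30}$$

A Jordan block at 1 would give an unforced zero-mass solution of the same form. The difference of the two would be periodic, so $\mathcal E'(0)I_o'$ would lie in the range of $\mathcal E(0)$. This contradicts (28) and (29). The rhythm is therefore stable, and the Proposition defines its iPRC.

Integrating (10) over a period along the periodic zero-mass solutions shows that $Z_{I_s}$ annihilates the range of $\mathcal E(0)$. This operator is a compact perturbation of the isomorphism $1+\tau\partial_t:C^1\to C^0$, and its kernel has dimension one. Its range thus has codimension one. By (28), $Z_{I_s}=\kappa\zeta$ for some real $\kappa$.

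Integrating (10) along (30), and using (5) with $T=2\pi$, gives $\langle Z_{I_s},\mathcal E'(0)I_o'\rangle=\tau$. Hence

$$\kappa=\frac\tau{\varepsilon\,\langle\zeta,\mathcal E'(0)v'\rangle}>0 .$$

This proves the theorem for prescribed $J_s$.

Finally, multiply $J_s$, $I_s$ and $\Theta$ by $\kappa$, and replace $f(x)$ by $f\big(I_{ext}+(x-I_{ext})/\kappa\big)$. The new network is still of the form (7), and its dynamics are the same up to this rescaling of the current. A unit kick in the new network is a kick of size $1/\kappa$ in the old one. Its iPRC is therefore exactly $\zeta$. ∎
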